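\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Posterior concentration rates for random walks in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk on $\Zbb$ in an i.i.d.\ environment is observed until it hits $n$. We prove concentration rates for the posterior distribution of the law of the environment. For a Dirichlet process prior with base density bounded below, we give a non-asymptotic bound which is computed from the trajectory and holds for every true law under which $n$ is reached. If the walk is transient with Kesten exponent $\kappa$ and a moment condition holds, this bound yields the rate $n^{-s/(2\kappa+1)}$ in the Wasserstein distance of any order $s\leqslant\kappa\wedge1$. If moreover the law has a $\beta$-smooth density, positive except for zeros of integer order at $0$ and $1$, a random polynomial prior gives the $L^1$ rate $n^{-\beta/(2\beta+2\kappa+1)}$, for every $\kappa>0$. Both rates hold up to logarithmic factors and are minimax up to these factors. The priors involve neither $\kappa$ nor $\beta$, and no mixing assumption is made on the laws they charge.
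\end{abstract}

\noindent
{\small {\bf Keywords:} Bayesian non-parametrics ; Markov chains ; Random walk in random environment ; Dirichlet process.}

\noindent
{\small {\bf AMS MSC 2010:} 62G20; 62M05; 60K37.}

\section{Introduction}
This paper determines how fast a Bayesian procedure can learn the law of a random environment from one trajectory. Let $(\omega_x)_{x\in\Zbb}$ be i.i.d.\ with law $\nu$ on $(0,1)$. The walk starts from $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. It is observed until it first hits $n$. A transient walk is governed by its Kesten exponent, the solution $\kappa>0$ of
\[
\int\Big(\frac{1-a}{a}\Big)^{\kappa}\nu(\rmd a)=1 ,
\]
when there is one. The speed is then positive exactly when $\kappa>1$ \cite{solomon,KKS}.

Estimation of $\nu$ was first considered in \cite{AE}, and parametric models were studied in \cite{CFLLM}. In the transient case, \cite{DL} estimates a $\gamma$-H\"older distribution function at rate $(\log n/n)^{\gamma/(2\gamma+4\kappa)}$, and \cite{HLM} estimates a $\beta$-H\"older density at rate $(\log n/n)^{\beta/(2\beta+4\kappa+4)}$. Both results are in sup-norm, for $\gamma,\beta\leqslant2$. The optimal dependence on $\kappa$ is left open in \cite{DL}.

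The likelihood is that of a Markov chain which is not uniformly ergodic, namely the numbers of left steps at successive sites. The general theory of posterior rates \cite{GvdV} asks for tests whose errors are exponentially small, uniformly over the alternatives. With such tests in view, Havet, Lerasle, Moulines and Vernet \cite{HLMV} proved a quantitative form of the bounded difference inequality of \cite{DG} for geometrically ergodic chains. Havet's thesis \cite{havet} uses it to obtain posterior consistency in the present model. We know of no earlier posterior rate.

There are two obstacles to getting rates in this way. The constant in the inequality depends on the ergodic properties of the alternative, whereas a Dirichlet process charges laws for which the chain is not even recurrent. Also, the inequality controls frequencies only to within $n^{-1/2}$. The information on $\nu$ at scale $h$ comes from the sites visited about $h^{-2}$ times, and their frequency $h^{2\kappa}$ can be much smaller than that.

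We use no ergodic property of the alternatives. Our main result, Theorem~\ref{thm:DP}, states that for \emph{every} true law $\nu_0$ under which $n$ is reached, the Dirichlet posterior lies within an observable distance of $\nu_0$, except with probability $O(n^{-3})$. Under a moment condition and without any regularity of $\nu_0$, this distance is at most of order
\begin{equation}\label{eq:intro1}
(\log n)^2\,n^{-s/(2\kappa+1)}
\end{equation}
in the Wasserstein distance $W_s$ of order $s\leqslant\kappa\wedge1$. This covers the usual distance $W_1$ in the whole range $\kappa\geqslant1$. The same prior gives the $W_1$ rate $1/\log n$ when $\nu_0$ has compact support in $(1/2,1)$, and $(\log n)^2/\sqrt n$ in Sinai's recurrent regime. For a $\beta$-smooth density which is positive except for zeros of integer order at the endpoints, Theorem~\ref{thm:density} gives, for all $\kappa,\beta>0$, the $L^1$ rate
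\begin{equation}\label{eq:intro2}
(\log n)^{(\kappa+1)^2}\,n^{-\beta/(2\beta+2\kappa+1)} .
\end{equation}
Theorem~\ref{thm:lower} shows that no procedure improves the powers of $n$ in \eqref{eq:intro1} and \eqref{eq:intro2}, or the rate $1/\log n$. Our losses are integral ones, and so weaker than those of \cite{DL,HLM}. We do not claim that the logarithmic factors in \eqref{eq:intro1} and \eqref{eq:intro2} are sharp. For $\kappa<1$, the $W_1$ rate that we obtain for the Dirichlet posterior is $(\log n)^2n^{-\kappa/(2\kappa+1)}$, and we do not claim that it is optimal.

Several ideas are borrowed. Comparing the marginal likelihood with the true one is classical \cite{GvdV}, and tests are built from estimators in \cite{GN}. The selection of sites by their number of right steps comes from \cite{DL}. Bernstein coefficients are used for binomial mixtures in \cite{VKVK}, and moment matching for Dirichlet mixtures in \cite{GvdV01}. The homothety in Fact~5 is taken from \cite{BK}.

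Section~\ref{sec:setting} sets up the model, lists the assumptions and proves three lemmas. Section~\ref{sec:main} contains the theorems and their proofs.

\section{Notations and assumptions}\label{sec:setting}
Write $\nu(g)=\int g\,\rmd\nu$ and $\rho(a)=(1-a)/a$, and let $\rho_x=\rho(\omega_x)$. A density is identified with its law, and $n\geqslant2$ throughout.

We build the walk from \emph{stacks}. Given $\omega$, each site $x$ carries an independent sequence of i.i.d.\ signs, equal to $+1$ with probability $\omega_x$. At its $i$-th visit to $x$, the walk jumps by the $i$-th sign of that stack. Let $\Pbb_\nu$ be the annealed law, under which the stacks are i.i.d. Let $T_n$ be the hitting time of $n$ and $Y$ the path up to $T_n$.

For $x<n$, let $R_x$ and $L_x$ be the numbers of right and left steps from $x$ before $T_n$, and set $M_x=R_x+L_x$ and $\cV=\{x<n:M_x\geqslant1\}$. The probability of a finite path under $\Pbb_\nu$ is
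\[
\cL(\nu)=\prod_{x\in\cV}\nu(\varphi_x),\qquad \varphi_x(a)=a^{R_x}(1-a)^{L_x}.
\]
These probabilities sum to $\Pbb_\nu(T_n<\infty)\leqslant1$. For a prior $\Pi$, the posterior is $\Pi(\rmd\nu\,|\,Y)\propto\cL(\nu)\Pi(\rmd\nu)$. The true law is $\nu_0$. We abbreviate $\Pbb_{\nu_0},\Ebb_{\nu_0}$ to $\Pbb_0,\Ebb_0$, and define the regret
\[
\cR=\log\cL(\nu_0)-\log\int\cL(\nu)\,\Pi(\rmd\nu).
\]

On $\{T_n<\infty\}$, the counts obey the following recursion \cite{KKS}. One has $L_n=0$ and $R_x=L_{x+1}+\one_{\{x\geqslant0\}}$, and $L_x$ is the number of signs $-1$ that precede the $R_x$-th sign $+1$ in stack $x$ (so $L_x=0$ if $R_x=0$). We take this recursion as the definition of the counts on the whole probability space. In particular,
\begin{equation}\label{eq:pred}
R_x\text{ is a function of the stacks at the sites }y>x .
\end{equation}
Thus $Z_k=L_{n-k}$, $0\leqslant k\leqslant n$, is a stochastically monotone Markov chain started at $0$. Let $V_n=0$ and $V_x=\rho_x(1+V_{x+1})$ for $x<n$. Composing generating functions gives
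\begin{equation}\label{eq:geom}
\begin{aligned}
\Pbb_\nu(L_x\geqslant m\,|\,\omega)&=\big(V_x/(1+V_x)\big)^m &&(0\leqslant x<n),\\
\Ebb_\nu[L_x\,|\,\omega]&=\rho_x\cdots\rho_{-1}V_0 &&(x<0).
\end{aligned}
\end{equation}
Our bounds depend on the trajectory through $T_n$ and the counts
\[
N(m)=\#\{0\leqslant x<n:R_x\geqslant m\},\qquad N^+(m)=\#\{x<n:M_x>m\}.
\]

Let $\cP_j$ be the set of real polynomials $Q$ of degree at most $j$ with $\|Q\|_\infty\leqslant1$, the norm being taken on $[0,1]$. For $0<s\leqslant1$, set
\[
D_j(\nu,\nu')=\sup_{Q\in\cP_j}|\nu(Q)-\nu'(Q)|,\qquad
W_s(\nu,\nu')=\sup_g|\nu(g)-\nu'(g)|,
\]
where $g$ ranges over the functions with $|g(a)-g(b)|\leqslant|a-b|^s$. By Jackson's theorem \cite{DeL}, such a $g$ is within $Cj^{-s}$ of a polynomial $Q_j$ of degree at most $j$. Take $g(0)=0$ and telescope along $j=1,2,4,\dots,J$. This shows that, for a universal $C_0$ and every power of two $J$,
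\begin{equation}\label{eq:jackson}
W_s(\nu,\nu')\leqslant C_0\Big(J^{-s}+\sum_{j\in\{1,2,4,\dots,J\}}j^{-s}D_j(\nu,\nu')\Big).
\end{equation}

Rates are derived under the following conditions on $\nu_0$.
\begin{itemize}
\item[{\bf H1}] For some $\kappa>0$ and $A>1$,
\[
\nu_0(\rho^\kappa)=1,\qquad \nu_0(\rho^{\kappa/2})\leqslant1-1/A,\qquad \nu_0\big(\rho^\kappa(\log^+\rho)^2\big)\leqslant A .
\]
\item[{\bf H2}] $\nu_0(\log\rho)=0$ and $0<\nu_0(\log^2\rho)<\infty$.
\item[{\bf H3}] For some $\zeta\in(0,1/4)$, $\nu_0([1/2+\zeta,1-\zeta])=1$.
\item[{\bf H4}] For some $\beta>0$, $A>1$ and integers $p,q\geqslant0$, $\nu_0$ has density $f_0=wu_0$, where $w(a)=a^p(1-a)^q$, $u_0\geqslant1/A$, and $u_0$ has H\"older norm of order $\beta$ at most $A$.
\end{itemize}
Each of {\bf H1}, {\bf H2}, {\bf H3} implies $T_n<\infty$ a.s.\ \cite{solomon}. By Jensen's inequality, {\bf H1} holds for some $A$ as soon as $\nu_0\neq\delta_{1/2}$, $\nu_0(\rho^\kappa)=1$ and the last integral is finite. Atoms are allowed. The constants $c,C>0$ may change from line to line and depend only on the prior and on the parameters of the assumptions in force (on $\nu_0$ itself under {\bf H2}). \emph{Uniformly} means uniformly over the laws that satisfy the assumptions with given parameters.

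Let $B_{m,k}(a)=\binom mka^k(1-a)^{m-k}$, so that $\varphi_x$ is proportional to $B_{M_x,R_x}$. The first two lemmas say that $m$ signs of a stack carry about $\sqrt m$ moments of $\nu$.

\begin{lemma}\label{lem:bern}
Let $j\geqslant1$, $m\geqslant2j$ and $Q\in\cP_j$, and write $Q=\sum_{k=0}^mb_k(Q)B_{m,k}$. Then $\max_k|b_k(Q)|\leqslant4\rme^{2j^2/m}$.
\end{lemma}
\begin{remark}
A bound of this type for Chebyshev polynomials, with an additional factor of order $m$, is proved in \cite{VKVK}. Such a factor would change our rates by a power of $n$.
\end{remark}
\begin{proof}
Since $b_0=Q(0)$ and $b_m=Q(1)$, assume $0<k<m$. Put $a=k/m$, $v=a(1-a)$ and $z_t=1-a+a\rme^{\rmi t}$. Then
\[
b_k(Q)B_{m,k}(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\rme^{-\rmi kt}z_t^m\,Q(a\rme^{\rmi t}/z_t)\,\rmd t .
\]
Bernstein's bound on the growth of a polynomial outside an interval \cite{DeL} reads $|Q(z)|\leqslant\max_\pm|\sqrt z\pm\rmi\sqrt{1-z}|^{2j}$. With $y=2\sqrt v\,|\sin(t/2)|$, we have $|z_t|^2=1-y^2$ and $\max_\pm|\sqrt a\,\rme^{\rmi t/2}\pm\rmi\sqrt{1-a}|^2=1+y$. The modulus of the integrand is therefore at most
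\[
(1-y^2)^{(m-j)/2}(1+y)^j\leqslant\rme^{jy-my^2/4}\leqslant\rme^{2j^2/m}\rme^{-my^2/8}\leqslant\rme^{2j^2/m}\rme^{-mvt^2/(2\pi^2)} .
\]
Integrating gives $|b_k(Q)|B_{m,k}(a)\leqslant\rme^{2j^2/m}\sqrt{\pi/(2mv)}$. Stirling's formula gives $B_{m,k}(a)\geqslant(8mv)^{-1/2}$, and $2\sqrt\pi\leqslant4$.
\end{proof}

\begin{lemma}\label{lem:match}
If two laws $\nu,\nu'$ on $[0,1]$ have the same moments up to order $d$, then for every $m\geqslant1$,
\[
\sum_{k=0}^m|\nu(B_{m,k})-\nu'(B_{m,k})|\leqslant4m\,\rme^{-d^2/(2m)} .
\]
\end{lemma}
\begin{proof}
Put $a=\cos^2(\theta/2)$ and expand $B_{m,k}(a)=\sum_{l=0}^mc_{k,l}\cos(l\theta)$. On the line $\operatorname{Im}\theta=y$,
\[
\sum_k|B_{m,k}(a)|=(|a|+|1-a|)^m=(\cosh y)^m\leqslant\rme^{my^2/2}.
\]
Moving the Fourier integral to $y=l/m$ yields $\sum_k|c_{k,l}|\leqslant2\rme^{-l^2/(2m)}$. As $\cos(l\theta)$ is an element of $\cP_l$ in the variable $a$, only the terms with $d<l\leqslant m$ contribute. Each contributes at most $4\rme^{-d^2/(2m)}$.
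\end{proof}

The third lemma is needed only under the true law. It is a version, uniform in $\nu_0$, of the tail estimates behind \cite{KKS}.

\begin{lemma}\label{lem:visits}
Assume {\bf H1} and let $\vartheta=1\wedge(\kappa/2)$. For all $m\geqslant1$:
\begin{itemize}
\item[(a)] $\Pbb_0(M_x\geqslant m)\leqslant Cm^{-\kappa}$ for $0\leqslant x<n$;
\item[(b)] $\Ebb_0\#\{x\in\cV:x<0\}\leqslant C$ and $\Ebb_0T_n^\vartheta\leqslant Cn$;
\item[(c)] $\Pbb_0(N(m)<cnm^{-\kappa})\leqslant C\exp(-cnm^{-\kappa})$.
\end{itemize}
In particular, $\Ebb_0N^+(m)\leqslant C(nm^{-\kappa}+1)$.
\end{lemma}
\begin{proof}
Let $(S_k)$ be the random walk with steps $\log\rho_{n-1},\log\rho_{n-2},\dots$, and let $\lambda=\nu_0(\rho^{\kappa/2})$. Then $\rme^{\kappa S_k}$ is a martingale and $\rme^{\kappa S_k/2}$ a supermartingale.

(a) Each $V_x$ is stochastically smaller than $V=\sum_{k\geqslant1}\rme^{S_k}$. Let $n_y=\#\{k\geqslant1:S_k>y\}$ and let $\tau$ be the first such $k$. The maximal inequality gives $\Pbb_0(\sup_{k\geqslant i}S_k>-z)\leqslant\lambda^i\rme^{\kappa z/2}$. By the Markov property at $\tau$ and optional stopping, for integers $i\geqslant0$,
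\[
\Pbb_0(n_y>i)\leqslant\lambda^i\,\Ebb_0\big[\rme^{\kappa(S_\tau-y)/2};\tau<\infty\big]\leqslant\lambda^i\rme^{-\kappa y}.
\]
Let $v>0$, $y_j=\log v-j-1$ and $c_0=1-\rme^{-1/2}$. If $n_{y_j}\leqslant c_0\rme^{j/2}$ for all $j\geqslant0$, then $n_{y_0}=0$ and $V\leqslant\sum_jn_{y_j}\rme^{y_j+1}\leqslant v$. Hence
\[
\Pbb_0(V>v)\leqslant v^{-\kappa}\sum_{j\geqslant0}\rme^{\kappa(j+1)}\lambda^{\lfloor c_0\rme^{j/2}\rfloor}\leqslant Cv^{-\kappa}.
\]
By \eqref{eq:geom}, $L_x$ is stochastically smaller than $(1+V)\mathcal E$, with $\mathcal E$ an independent standard exponential variable. So $\Pbb_0(L_x\geqslant m)\leqslant Cm^{-\kappa}$, and $M_x=L_x+L_{x+1}+1$.

(b) Let $\lambda'=\nu_0(\rho^\vartheta)\leqslant\lambda^{2\vartheta/\kappa}<1$. By \eqref{eq:geom}, Jensen's inequality and the subadditivity of $t^\vartheta$, we have $\Ebb_0L_x^\vartheta\leqslant C$ for $x\geqslant0$ and $\Ebb_0L_x^\vartheta\leqslant C(\lambda')^{|x|}$ for $x<0$. A site $x<0$ is visited if and only if $L_{x+1}\geqslant1$, and $T_n=n+2\sum_xL_x$. Both bounds follow.

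(c) Cut the path of $S$ into i.i.d.\ cycles. A cycle ends when the increment of $S$ since its start is at most $-y$, where $\rme^{\kappa y}=4$, or exceeds $\log m$. In the second case we call it a success. The mean length of a cycle is at most $\sum_{k\geqslant0}\Pbb_0(S_k>-y)\leqslant2A$.

Let $\tilde\Pbb$ be the law under which the environment has marginal $\rho^\kappa\,\rmd\nu_0$. By convexity of $t\mapsto\nu_0(\rho^t)$, the steps of $S$ have mean at least $2/(\kappa A)$ under $\tilde\Pbb$. Lorden's inequality \cite{lorden} bounds the mean overshoot above any non-negative level by $\tilde\Ebb(S_1^+)^2/\tilde\Ebb S_1\leqslant\kappa A^2/2$. Moreover $\tilde\Pbb(\inf_kS_k\leqslant-y)\leqslant1/4$, because $\rme^{-\kappa S_k}$ is a $\tilde\Pbb$-martingale. So, with $\tilde\Pbb$-probability at least $1/2$, the first cycle is a success with overshoot at most $2\kappa A^2$. Changing measure back, its $\Pbb_0$-probability of success is at least $cm^{-\kappa}$. By Wald's identity, the end $\sigma$ of the first successful cycle has mean at most $Cm^\kappa$.

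Let $b=\lceil2\Ebb_0\sigma\rceil$. The claim is trivial if $b\geqslant n$, so assume $b<n$. The time $\sigma$ is a function of $\omega$, and $V_{n-\sigma}\geqslant m$. By \eqref{eq:geom},
\[
\Pbb_0\Big(\max_{1\leqslant k\leqslant b}Z_k\geqslant m\Big)\geqslant\frac12\Big(\frac m{m+1}\Big)^m\geqslant\frac1{2\rme}.
\]
By monotonicity, the same bound holds from any initial state. Splitting time into blocks of length $b$, we see that $N(m)$ dominates a binomial variable with parameters $\lfloor(n-1)/b\rfloor$ and $1/(2\rme)$. Chernoff's bound concludes.
\end{proof}

\section{Main results}\label{sec:main}
We start with a bound that holds for every prior. It involves no entropy condition and no condition on the laws that the prior charges. Given $\Lambda>0$, define
\begin{equation}\label{eq:Delta}
\Delta_j=\min_{2j\leqslant m\leqslant n^2}46\,\rme^{2j^2/m}\sqrt{\frac{\Lambda+j}{N(m)}},\qquad j\geqslant1,
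\end{equation}
with the conventions $1/0=\min\emptyset=\infty$.

\begin{theorem}\label{thm:general}
Let $\Pi$ be any prior and $\nu_0$ any law with $\Pbb_0(T_n<\infty)=1$. Let $\Lambda=\Lambda(Y)\geqslant3\log n$ be an integer-valued statistic. Then
\[
\Ebb_0\,\Pi\big(\exists j:\ D_j(\nu,\nu_0)>\Delta_j\ \big|\ Y\big)\leqslant\Pbb_0(\cR>\Lambda)+n^{-3}.
\]
\end{theorem}
\begin{proof}
List from right to left the sites $0\leqslant x<n$ with $R_x\geqslant m$. Let $U_i$ be the number of signs $+1$ among the first $m$ signs of the $i$-th of these sites. As $M_x\geqslant m$, these numbers are observed. With the coefficients of Lemma~\ref{lem:bern} in degree $m$, set
\[
\hat\nu_m(Q)=\frac1{N(m)}\sum_{i=1}^{N(m)}b_{U_i}(Q).
\]
For an integer $\ell\geqslant3\log n$, let $\cC_\ell(Y)$ be the set of laws $\nu$ such that
\[
\sup_{Q\in\cP_j}|\hat\nu_m(Q)-\nu(Q)|\leqslant23\,\rme^{2j^2/m}\sqrt{(\ell+j)/N(m)}
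\]
whenever $j\geqslant1$, $2j\leqslant m\leqslant n^2$ and $N(m)\geqslant1$.

\medskip\noindent
{\bf Fact 1.} \emph{For every law $\nu$ on $(0,1)$, $\Pbb_\nu(T_n<\infty,\ \nu\notin\cC_\ell(Y))\leqslant2\rme^{-3\ell}$.}
\begin{proof}[Proof of Fact 1.]
By \eqref{eq:pred}, each site is selected before its own stack is read. Complete $U_1,\dots,U_{N(m)}$ with independent variables of law $(\nu(B_{m,k}))_k$. The resulting infinite sequence is i.i.d.\ with this law, whatever the behaviour of the walk under $\Pbb_\nu$. The variables $b_{U_i}(Q)$ have mean $\nu(Q)$ and are bounded by Lemma~\ref{lem:bern}.

Fix $j$, $m$ and $1\leqslant N\leqslant n$. By Hoeffding's inequality, the average of the first $N$ of them deviates from $\nu(Q)$ by more than $4\rme^{2j^2/m}\sqrt{8(\ell+j)/N}$ with probability at most $2\rme^{-4(\ell+j)}$. The ball $\cP_j$ has a $1/2$-net of size at most $5^{j+1}$, and the supremum of a linear form on $\cP_j$ is at most twice its maximum modulus on the net. As $8\sqrt8\leqslant23$, a union bound over the net and over $j,m,N$ bounds the probability by
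\[
n^3\rme^{-4\ell}\sum_{j\geqslant1}10\,(5\rme^{-4})^j\leqslant2\rme^{-3\ell}.\qedhere
\]
\end{proof}

For any set $\mathcal S(Y)$ of laws, summing over the finite paths and using the definition of $\cR$ gives
\begin{equation}\label{eq:transfer}
\Ebb_0\big[\Pi(\mathcal S(Y)\,|\,Y)\one_{\{\cR\leqslant\ell\}}\big]\leqslant\rme^\ell\int\Pbb_\nu\big(T_n<\infty,\ \nu\in\mathcal S(Y)\big)\,\Pi(\rmd\nu).
\end{equation}
Apply this to the complement of $\cC_\ell$ and sum over the possible values $\ell$ of $\Lambda$. By Fact~1,
\[
\Ebb_0\big[\Pi(\nu\notin\cC_\Lambda\,|\,Y)\one_{\{\cR\leqslant\Lambda\}}\big]\leqslant\sum_{\ell\geqslant3\log n}2\rme^{-2\ell}\leqslant3n^{-6}.
\]
The sets $\cC_\ell$ increase with $\ell$, so Fact~1 also gives $\Pbb_0(\nu_0\notin\cC_\Lambda)\leqslant2n^{-9}$. If $\nu$ and $\nu_0$ both lie in $\cC_\Lambda$, then $D_j(\nu,\nu_0)\leqslant\Delta_j$ for all $j$.
\end{proof}

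Now let $\Pi$ be the Dirichlet process with base measure $\alpha G$, where $\alpha>0$ and $G$ has a density bounded below on $(0,1)$ by a positive constant. For a constant $C_1\geqslant4$ that depends only on $(\alpha,G)$ and is fixed in Fact~2, set
\begin{equation}\label{eq:Lambda}
\Lambda=\Big\lceil C_1\log T_n\,\min_{1\leqslant m\leqslant T_n}\big(\sqrt{m\log T_n}+N^+(m)\big)\Big\rceil .
\end{equation}
With $\Delta_j$ as in \eqref{eq:Delta} and $J$ ranging over the powers of two, define
\[
r_s(Y)=C_0\inf_J\Big(J^{-s}+\sum_{j\in\{1,2,4,\dots,J\}}j^{-s}\Delta_j\Big).
\]

\begin{theorem}\label{thm:DP}
For every law $\nu_0$ with $\Pbb_0(T_n<\infty)=1$ and every $s\in(0,1]$, the Dirichlet posterior satisfies
\begin{equation}\label{eq:DP}
\Ebb_0\,\Pi\big(W_s(\nu,\nu_0)>r_s(Y)\ \big|\ Y\big)\leqslant Cn^{-3},
\end{equation}
where $C$ is universal. Moreover, uniformly and with probability tending to one,
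\begin{itemize}
\item[(i)] under {\bf H1}, $r_s(Y)\leqslant C(\log n)^2\,n^{-(s\wedge\kappa)/(2\kappa+1)}$;
\item[(ii)] under {\bf H3}, $r_1(Y)\leqslant C/\log n$.
\end{itemize}
\end{theorem}
\begin{remark}
By \eqref{eq:DP}, the ball of radius $r_s(Y)$ around a draw from the posterior contains $\nu_0$ with probability at least $1-Cn^{-3}$. It is thus a confidence set valid for all these laws at once, and its size adapts to $\kappa$.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:DP}]
The bound \eqref{eq:DP} follows from Theorem~\ref{thm:general}, \eqref{eq:jackson} and the next fact.

\medskip\noindent
{\bf Fact 2.} \emph{If $C_1$ is large enough, then $\Pbb_0(\cR>\Lambda)\leqslant Cn^{-3}$ for every such $\nu_0$.}
\begin{proof}[Proof of Fact 2.]
Let $k_{x,t}$ be the number of signs $+1$ among the first $t$ signs of stack $x$. It has law $(\nu_0(B_{t,k}))_k$. Hence the event
\[
\nu_0(B_{t,k_{x,t}})\geqslant(n+|x|+t)^{-6}\qquad\text{for all }x\in\Zbb,\ t\geqslant1
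\]
fails with probability at most $\sum_{x,t}(t+1)(n+|x|+t)^{-6}\leqslant Cn^{-3}$. We work on this event, and the rest of the argument is deterministic. Put $\tau=3T_n\geqslant6$ and $B_x=B_{M_x,R_x}$. Then $\nu_0(B_x)\geqslant\tau^{-6}$ for all $x\in\cV$. The function $B_x$ is $M_x$-Lipschitz, and its maximum is attained at $R_x/M_x$ and is at least $1/(M_x+1)$.

Fix $m\leqslant T_n$. Call a site of $\cV$ \emph{light} if $M_x\leqslant m$ and \emph{heavy} otherwise. Let $d=\lceil\sqrt{20m\log\tau}\,\rceil$. By Carath\'eodory's theorem, some law $\nu_1$ on $[0,1]$ with at most $d+1$ atoms has the same moments as $\nu_0$ up to order $d$. Let
\[
\nu_2=(1-\tau^{-9})\,\nu_1+\frac{\tau^{-9}}{N^+(m)}\sum_{x\text{ heavy}}\delta_{R_x/M_x},
\]
or $\nu_2=\nu_1$ if no site is heavy. Write $\nu_2=\sum_{i=1}^K\lambda_i\delta_{a_i}$ with $\lambda_i>0$ and $K\leqslant d+1+N^+(m)\leqslant\tau^2$.

Under $\Pi$, one has $\nu=\sum_i\lambda_i'\delta_{a_i'}$ with $\lambda_i'=v_i'\prod_{l<i}(1-v_l')$, where the $a_i'$ have law $G$, the $v_i'$ have law $\mathrm{Beta}(1,\alpha)$, and all are independent \cite[Chapter~4]{GvdV}. Let $v_i=\lambda_i/(\lambda_i+\dots+\lambda_K)$ and $\varepsilon=\tau^{-14}$. The event
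\[
\mathcal B=\{|a_i'-a_i|\leqslant\varepsilon\text{ and }|v_i'-v_i|\leqslant\varepsilon\text{ for all }i\leqslant K\}
\]
has prior probability at least $(c\,\varepsilon^{1+(\alpha\vee1)})^K\geqslant\tau^{-CK}$. On $\mathcal B$, we have $|\lambda_i'-\lambda_i|\leqslant K\varepsilon$ for $i\leqslant K$, and so
\[
W_1(\nu,\nu_1)\leqslant\tau^{-9}+\varepsilon+K^2\varepsilon\leqslant2\tau^{-9}.
\]
If $x$ is light, Lemma~\ref{lem:match} gives, on $\mathcal B$,
\[
|\nu(B_x)-\nu_0(B_x)|\leqslant4m\tau^{-10}+2m\tau^{-9}\leqslant\tau^{-7},
\]
whence $\nu(\varphi_x)\geqslant(1-1/\tau)\nu_0(\varphi_x)$. If $x$ is heavy, $\nu$ has an atom within $\varepsilon$ of $R_x/M_x$, of mass at least $3\tau^{-10}-K\varepsilon\geqslant2\tau^{-10}$. At this atom $B_x$ is at least half its maximum, whence $\nu(\varphi_x)\geqslant\tau^{-10}\nu_0(\varphi_x)$.

As $|\cV|\leqslant\tau/3$, we obtain $\cL(\nu)\geqslant\frac12\tau^{-10N^+(m)}\cL(\nu_0)$ on $\mathcal B$. Therefore $\cR\leqslant C(d+N^+(m))\log\tau$. This holds for every $m\leqslant T_n$, which proves Fact~2.
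\end{proof}

\noindent
\emph{Proof of (i).} Let $d=n^{1/(2\kappa+1)}$, so that $nd^{-2\kappa}=d$, and let $J$ be the largest power of two not exceeding $d$. By Lemma~\ref{lem:visits} and Markov's inequality, uniformly and with probability tending to one,
\[
T_n\leqslant n^{2/\vartheta},\qquad N^+(\lceil d^2\rceil)\leqslant d\sqrt{\log n},\qquad N(2j^2)\geqslant cnj^{-2\kappa}\quad(j=1,2,4,\dots,J).
\]
Taking $m=\lceil d^2\rceil\wedge T_n$ in \eqref{eq:Lambda} shows that $\Lambda\leqslant d(\log n)^2$ for large $n$. Taking $m=2j^2$ in \eqref{eq:Delta} then gives
\[
\Delta_j\leqslant C\sqrt{\Lambda j^{2\kappa}/n}\leqslant C(j/d)^\kappa\log n .
\]
Each of the $O(\log n)$ terms $j^{-s}(j/d)^\kappa$ is at most $d^{-(s\wedge\kappa)}$, and (i) follows.

\medskip\noindent
\emph{Proof of (ii).} Let $\bar\rho=\rho(1/2+\zeta)<1$. Then $V_x/(1+V_x)\leqslant\bar\rho$. By \eqref{eq:geom}, $\Pbb_0(L_x\geqslant m)\leqslant\bar\rho^m$ for $x\geqslant0$. This bound extends to $x<0$, since adding $1$ to $R_x$ at the negative sites only increases the counts. Also $\Ebb_0L_{-n}\leqslant C\bar\rho^n$. Hence, for a large constant $C$, uniformly and with probability tending to one,
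\begin{equation}\label{eq:alllight}
\cV\subset[-n,n)\quad\text{and}\quad\max_xM_x\leqslant\lceil C\log n\rceil .
\end{equation}
On this event, $\Lambda\leqslant C(\log n)^2$.

Let $J$ be the largest power of two with $(\rme/\zeta)^J\leqslant n^{1/4}$, so that $J\geqslant c\log n$. For $1\leqslant x<n$, stack $x$ begins with $2J$ signs $-1$ with probability at least $\zeta^{2J}$, independently over $x$, and then $R_{x-1}\geqslant2J$. So $N(2J)\geqslant n\zeta^{2J}/2$ with probability tending to one. Taking $m=2J$ in \eqref{eq:Delta} gives $\Delta_j\leqslant Cn^{-1/4}\log n$ for all $j\leqslant J$, and (ii) follows.
\end{proof}

In the recurrent regime, most sites are heavy and the radius $r_s(Y)$ is of no use. The same posterior can then be controlled directly.

\begin{proposition}\label{prop:rec}
Under {\bf H2}, the Dirichlet posterior satisfies
\[
\Ebb_0\,\Pi\big(W_1(\nu,\nu_0)>(\log n)^2/\sqrt n\ \big|\ Y\big)\to0 .
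\]
\end{proposition}
\begin{proof}
Let $k_n=\lceil n\log n\rceil$.

\medskip\noindent
{\bf Fact 3.} \emph{With probability tending to one, $\cV\subset[-k_n,n)$ and at most $\sqrt n(\log n)^{7/4}$ sites of $\cV$ have $M_x\leqslant n^2$.}
\begin{proof}[Proof of Fact 3.]
Define the potential by $\Sigma_0=0$ and $\Sigma_y-\Sigma_{y-1}=\log\rho_y$. Given $\omega$, the walk hits $-k_n$ before $n$ with probability
\[
\frac{\sum_{0\leqslant y<n}\rme^{\Sigma_y}}{\sum_{-k_n\leqslant y<n}\rme^{\Sigma_y}}\leqslant n\exp\Big(\max_{0\leqslant y<n}\Sigma_y-\max_{-k_n\leqslant y<0}\Sigma_y\Big).
\]
This tends to $0$ in probability by Donsker's theorem.

Given $\omega$ and $x\in\cV$, the count $R_x\geqslant1$ is geometric with parameter $1/(1+V_{x+1})$, the probability of hitting $n$ before $x$ from $x+1$. A centred random walk with finite positive variance stays below $y\geqslant0$ for $k$ steps with probability at most $C(1+y)/\sqrt{k+1}$ \cite{kozlov}. Since $\log V_{x+1}\geqslant\max_{x<y<n}(\Sigma_y-\Sigma_x)$,
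\[
\Pbb_0(1\leqslant R_x\leqslant n^2)\leqslant n^{-2}+\Pbb_0(V_{x+1}\leqslant n^4)\leqslant n^{-2}+\frac{C\log n}{\sqrt{n-x}} .
\]
The sum over $-k_n\leqslant x<n$ is at most $C\sqrt n(\log n)^{3/2}$. Markov's inequality concludes.
\end{proof}

Given $Y$, draw $(\nu,(\omega_x')_{x\in\cV})$ from the law proportional to $\Pi(\rmd\nu)\prod_x\varphi_x(\omega_x')\nu(\rmd\omega_x')$. Then $\nu$ follows the posterior. By conjugacy \cite[Chapter~4]{GvdV}, given $\omega'$, $\nu$ is a Dirichlet process with base measure $\alpha G+\sum_x\delta_{\omega_x'}$. Given the other $\omega_y'$, the variable $\omega_x'$ has law proportional to $B_x\cdot(\alpha G+\sum_{y\neq x}\delta_{\omega_y'})$.

We have $G(B_x)\geqslant c/(M_x+1)$ and $B_x(a)\leqslant\exp(-2M_x(a-R_x/M_x)^2)$. So $|\omega_x'-R_x/M_x|>n^{-1/2}$ has conditional probability at most $C|\cV|(M_x+1)\rme^{-2M_x/n}$. Next, $|k_{x,t}/t-\omega_x|>n^{-1/2}$ has probability at most $2\rme^{-2t/n}$. By union bounds, with probability tending to one, $|\omega_x'-\omega_x|\leqslant2n^{-1/2}$ at every site with $M_x>n^2$. By Fact~3, the empirical measures $\mu'$ of $\omega'$ and $\mu$ of $\omega$ on $\cV$ then satisfy
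\[
W_1(\mu',\mu)\leqslant n^{-1/2}\big(2+(\log n)^{7/4}\big).
\]
Recall that $W_1$ is the $L^1$ distance between distribution functions. The mean and variance of the Dirichlet process give $\Ebb W_1(\nu,\mu')\leqslant\alpha/n+n^{-1/2}$. Finally, the $W_1$ distance from $\nu_0$ to the empirical measure of $\omega$ on $[-k,n)$ is a reverse submartingale in $k\geqslant0$, with mean at most $n^{-1/2}$. As $\cV$ is such an interval, the maximal inequality gives $W_1(\mu,\nu_0)=O_{\Pbb}(n^{-1/2})$. The triangle inequality concludes.
\end{proof}

We turn to smooth densities. The polynomial probability densities on $[0,1]$ of degree at most $J$ form a convex body $\mathcal D_J$ of dimension $J$. The \emph{random polynomial prior} draws $J\geqslant1$ with probability $2^{-J}$ and then $f$ uniformly from $\mathcal D_J$. It depends on none of $\kappa,\beta,p,q$.

\begin{theorem}\label{thm:density}
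Assume {\bf H1} and {\bf H4}. For the random polynomial prior, uniformly,
\[
\Ebb_0\,\Pi\Big(\|f-f_0\|_1>(\log n)^{(\kappa+1)^2}\,n^{-\beta/(2\beta+2\kappa+1)}\ \Big|\ Y\Big)\to0 .
\]
\end{theorem}
\begin{proof}
We use smoothly truncated Jacobi expansions \cite{PX}. For $w(a)=a^p(1-a)^q$ with $p,q\geqslant0$, there are linear operators $\mathcal T_d$, $d\geqslant1$, with the following properties. They are self-adjoint on $L^2(w)$, take values in the polynomials of degree at most $2d$, fix the polynomials of degree at most $d$, and satisfy $\|\mathcal T_du\|_\infty\leqslant C\|u\|_\infty$.

Let $d=\lceil n^{1/(2\beta+2\kappa+1)}\rceil$ and $f_1=w\,\mathcal T_du_0$. Then $f_1$ and $f_0$ have the same moments up to order $d$. By Jackson's theorem, for large $n$,
\begin{equation}\label{eq:ratio}
|f_1/f_0-1|\leqslant\eta:=Cd^{-\beta}\leqslant1/2 .
\end{equation}
In particular $f_1\in\mathcal D_J$ with $J=2d+p+q$.

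\medskip\noindent
{\bf Fact 4.} \emph{$\Ebb_0\log(\cL(f_0)/\cL(f_1))\leqslant Cd(\log n)^\kappa$.}
\begin{proof}[Proof of Fact 4.]
Let $m=\lfloor d^2/(8\log n)\rfloor$. By \eqref{eq:pred}, given $R_x\geqslant1$, the mean of $\log(f_0(\varphi_x)/f_1(\varphi_x))$ is the Kullback--Leibler divergence between the two laws of stack $x$ stopped at its $R_x$-th sign $+1$. This divergence can only increase if we observe instead the first $m$ signs, together with $\omega_x$ when $M_x>m$. Indeed, the stopped stack can be simulated from that observation without knowing the law.

Apply the chain rule. By \eqref{eq:ratio} and Lemma~\ref{lem:match}, the divergence for the first $m$ signs is at most
\[
\sum_k\frac{(f_0(B_{m,k})-f_1(B_{m,k}))^2}{f_1(B_{m,k})}\leqslant\sum_k|f_0(B_{m,k})-f_1(B_{m,k})|\leqslant4mn^{-4}.
\]
Given these signs, the two conditional densities of $\omega_x$ have ratio $1+O(\eta)$, so their divergence is at most $C\eta^2$. Summing over $x$ and using Lemma~\ref{lem:visits} gives the bound
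\[
4mn^{-4}\,\Ebb_0|\cV|+C\eta^2\,\Ebb_0N^+(m)\leqslant C+Cd^{-2\beta}nm^{-\kappa}\leqslant Cd(\log n)^\kappa.\qedhere
\]
\end{proof}

\noindent
{\bf Fact 5.} \emph{With $\Lambda=\lceil d(\log n)^{\kappa+1}\rceil$, $\Pbb_0(\cR>\Lambda)\to0$ uniformly.}
\begin{proof}[Proof of Fact 5.]
The set $(1-\frac1{2n})f_1+\frac1{2n}\mathcal D_J$ is a homothetic copy of $\mathcal D_J$ contained in $\mathcal D_J$. Its prior probability is at least $(4n)^{-J}$. Its elements satisfy $f\geqslant(1-\frac1{2n})f_1$, so that $\cL(f)\geqslant\cL(f_1)/4$ when $|\cV|\leqslant2n$. By Lemma~\ref{lem:visits}(b), with probability at least $1-C/n$,
\[
\cR\leqslant\log4+J\log(4n)+\log\big(\cL(f_0)/\cL(f_1)\big).
\]
The first two terms are $o(\Lambda)$. The negative part of the last one has mean at most $\Ebb_0[\cL(f_1)/\cL(f_0)]\leqslant1$. Fact~4 and Markov's inequality conclude.
\end{proof}

The densities of degree larger than $3\Lambda$ have prior mass at most $2^{-3\Lambda}$. By \eqref{eq:transfer} and Fact~5, their posterior mass tends to $0$. Let $j=6\Lambda$. Since $nj^{-2\kappa}\to\infty$, Lemma~\ref{lem:visits}(c) gives $N(2j^2)\geqslant cnj^{-2\kappa}$ with probability tending to one. By Theorem~\ref{thm:general}, the posterior thus concentrates on densities $f$ of degree at most $3\Lambda$ with
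\[
D_j(f,f_0)\leqslant C\Lambda^{\kappa+1/2}n^{-1/2}\leqslant Cd^{-\beta}(\log n)^{(\kappa+1)(\kappa+1/2)} .
\]
For such an $f$ and large $n$, the polynomial $g=f-f_1$ has degree at most $3\Lambda$. Using the operator $\mathcal T_{3\Lambda}$ of the weight $w=1$,
\[
\|g\|_1=\int g\,\mathcal T_{3\Lambda}(\operatorname{sign}g)\leqslant CD_j(f,f_1)\leqslant C\big(D_j(f,f_0)+\|f_0-f_1\|_1\big).
\]
Since $\|f_0-f_1\|_1\leqslant\eta$ and $(\kappa+1)(\kappa+1/2)<(\kappa+1)^2$, the theorem follows.
\end{proof}

The last theorem shows that the rates \eqref{eq:intro1} and \eqref{eq:intro2} are optimal up to their logarithmic factors, and that the rate $1/\log n$ is optimal. It applies to posteriors, because a draw from a posterior is a randomized estimator.

\begin{theorem}\label{thm:lower}
Let $\kappa,\beta>0$, $s\in(0,1]$ and $\zeta\in(0,1/4)$. Let $p,q\geqslant0$ be integers with $p>\kappa-1$, and let $A$ be large enough. There is $c>0$ such that, for large $n$ and all possibly randomized estimators $\hat\nu$ and $\hat f$,
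\begin{align*}
\sup_{\nu_0:\ \mathbf{H1}}\Pbb_0\big(W_s(\hat\nu,\nu_0)\geqslant cn^{-s/(2\kappa+1)}\big)&\geqslant1/8,\\
\sup_{f_0:\ \mathbf{H1},\,\mathbf{H4}}\Pbb_0\big(\|\hat f-f_0\|_1\geqslant cn^{-\beta/(2\beta+2\kappa+1)}\big)&\geqslant1/8,\\
\sup_{\nu_0:\ \mathbf{H3}}\Pbb_0\big(W_1(\hat\nu,\nu_0)\geqslant c/\log n\big)&\geqslant1/8 .
\end{align*}
\end{theorem}
\begin{proof}
We prove the first two bounds together. For the first one, set $\beta=0$ below and ignore {\bf H4}.

As $p>\kappa-1$, there are densities $wu$, with $u$ smooth and positive on $[0,1]$, whose integrals against $\rho^\kappa$ are finite and lie on either side of $1$. A convex combination $f_*$ of two of them has $f_*(\rho^\kappa)=1$. For $A$ large, $f_*$ satisfies all the inequalities in {\bf H1} and {\bf H4} strictly.

Let $k=\lceil n^{1/(2\beta+2\kappa+1)}\rceil$, $h=1/(3k)$ and $\eta=c_1h^\beta$. Split $I=[1/3,2/3]$ into intervals $I_1,\dots,I_k$ of length $h$, and let $t_i$ be the increasing affine map from $I_i$ onto $[0,1]$. Fix an integer $r\geqslant\kappa$ and a non-zero smooth function $\Psi$ with compact support in $(0,1)$. Put $\psi=\Psi^{(r)}$ and $\chi=1/(\rho^\kappa)'$, which is smooth and negative on $I$. For $\theta\in\{0,1\}^k$, define
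\[
F_\theta=\eta h\,\chi\sum_{i=1}^k\theta_i\,\psi\circ t_i,\qquad f_\theta=f_*+F_\theta' .
\]
Integration by parts shows that $\int F_\theta'=\int F_\theta'\rho^\kappa=0$. Moreover $\|F_\theta'\|_\infty\leqslant C\eta$, and the H\"older norm of order $\beta$ of $F_\theta'$ is at most $Cc_1$. For $c_1$ small, all the $f_\theta$ therefore satisfy the assumptions, and $f_\theta\geqslant c$ on $I$.

\medskip\noindent
{\bf Fact 6.} \emph{If $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding laws of $Y$ is at most $Cc_1^2$.}
\begin{proof}[Proof of Fact 6.]
Given $R_x=m\geqslant1$ and $\omega_x=a$, the count $L_x$ has law $\pi_l(a)=\binom{m+l-1}la^m(1-a)^l$, $l\geqslant0$. For $a\in I$ and complex $z$ with $|z|=1/(20\sqrt m)$, summing the negative binomial series gives
\[
\sum_l\frac{|\pi_l(a+z)|^2}{\pi_l(a)}=\Big(1+\frac{|z|^2}{a\big((1-a)(a+2\operatorname{Re}z)-|z|^2\big)}\Big)^m\leqslant C .
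\]
By Cauchy's formula and Minkowski's inequality, $\sum_l\pi_l^{(e)}(a)^2/\pi_l(a)\leqslant Cm^e$ for $0\leqslant e\leqslant r+1$.

Let $i$ be the coordinate where $\theta$ and $\theta'$ differ, and let
\[
X_m=\sum_l\frac{(f_\theta(\pi_l)-f_{\theta'}(\pi_l))^2}{f_{\theta'}(\pi_l)} .
\]
The Cauchy--Schwarz inequality gives $X_m\leqslant\int(f_\theta-f_{\theta'})^2/f_{\theta'}\leqslant C\eta^2h$. On the other hand, $r+1$ integrations by parts give
\[
|f_\theta(\pi_l)-f_{\theta'}(\pi_l)|=\eta h^{r+1}\Big|\int_{I_i}(\Psi\circ t_i)\,(\chi\pi_l')^{(r)}\Big| .
\]
The square of the last integral is at most $Cf_{\theta'}(\pi_l)\int_{I_i}((\chi\pi_l')^{(r)})^2/\pi_l$. With Leibniz's rule, we obtain
\[
X_m\leqslant C\eta^2h\,\big(1\wedge(mh^2)^{r+1}\big).
\]
By \eqref{eq:pred} and the product form of $\cL$, the divergence is at most $\Ebb_{f_\theta}\sum_{x\in\cV}X_{R_x}$. As $r+1>\kappa$, Lemma~\ref{lem:visits}(a) and (b) bound this by $C\eta^2h(nh^{2\kappa}+1)\leqslant Cc_1^2$.
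\end{proof}

Let $|\theta-\theta'|$ be the Hamming distance. The integral of $|F_\theta'-F_{\theta'}'|$ on $I_i$ is at least the maximum of $|F_\theta-F_{\theta'}|$ there, so
\[
\|f_\theta-f_{\theta'}\|_1\geqslant c\eta h\,|\theta-\theta'| .
\]
For small $c$, the function $ch^s\sum_i(\theta_i-\theta_i')\Psi^{(r-1)}\circ t_i$ is admissible in the definition of $W_s$. One integration by parts then gives
\[
W_s(f_\theta,f_{\theta'})\geqslant c\eta h^{1+s}|\theta-\theta'| .
\]
Choose $c_1$ so that the divergence in Fact~6 is at most $1/2$. By Assouad's lemma \cite{tsybakov}, every estimator $\hat\theta$ satisfies $\Ebb_{f_\theta}|\hat\theta-\theta|\geqslant k/4$ for some $\theta$. Hence $|\hat\theta-\theta|\geqslant k/8$ with probability at least $1/8$. Applying this to the index of the $f_\theta$ closest to the given estimator proves the first two bounds.

For the third, let $m=\lceil C\log n\rceil$ be as in \eqref{eq:alllight}. The best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $m$ has error at least $c/m$ \cite{DeL}. By duality, there are two laws on $[1/2+\zeta,1-\zeta]$ with the same moments up to order $m$ and at $W_1$ distance at least $c/m$. They give the same distribution to the first $m$ signs of all the stacks. By \eqref{eq:alllight}, the total variation distance between the two laws of $Y$ tends to $0$, and the bound follows.
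\end{proof}

\end{document}
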